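# Polyspectral Conditions for Representing a General Nonlinear Process by Independent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asymptotic theory for nonlinear time series often starts either from summability of the autocumulants or from a representation of the series as a function of i.i.d. noise. We find the cumulant bounds that force such a representation. Let $C_k$ be the sum of the absolute Fourier coefficients of the order $k$ polyspectrum of a strictly stationary real series. If $C_k\le k!A^k$ for all $k$ when the lags carry an exponential weight, then the series is an invertible two-sided function of i.i.d. noise. Without the weight, the same bound gives completely positive entropy, so an integer-valued series is purely nondeterministic. Both requirements are sharp. For every subexponential weight we construct a finite-valued series that obeys the weighted bound and is not a function of i.i.d. noise. If $A$ is replaced by any sequence tending to infinity, a fair binary series can obey the bound and be a function of its own past. On $\mathbb Z^d$ the critical weight is exponential in the $d$th power of distance. Exponential clustering of cumulants therefore forces a representation for time series, but not for random fields with $d\ge2$.

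*Keywords:* Autocumulant; Bernoulli shift; Brillinger mixing; Cluster expansion; Entropy; Nonlinear prediction; Polyspectra

## 1. Introduction

The spectrum of a stationary process tells us whether the process is a linear filter of uncorrelated noise, and whether its past predicts it linearly without error. For a nonlinear process one wants to know whether it is a function of *independent* noise, and whether *any* function of its past predicts it without error. The first question goes back to Wiener (1958); see also Rosenblatt (2009). This paper asks when the size of the polyspectra settles these questions.

Let $\{X_t\}$ be a strictly stationary real process with all moments finite, indexed by $t\in\mathbb Z^d$. A time series is the case $d=1$. For lags $\underline h=(h_1,\dots,h_k)$, the autocumulant and the polyspectrum of order $k$ are
$$\gamma(\underline h)=\mathrm{Cum}(X_0,X_{h_1},\dots,X_{h_k}),\qquad f_k(\underline\lambda)=\sum_{\underline h}\gamma(\underline h)e^{-\iota\underline h'\underline\lambda},$$
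where $\iota=\sqrt{-1}$. Following time series usage, we call $\{X_t\}$ a *Bernoulli shift* if it has the law of
$$X_t=a\big((\epsilon_{t+s})_{s\in\mathbb Z^d}\big)\tag{1.1}$$
for a measurable function $a$ and i.i.d. variables $\epsilon_t$. We call it *isomorphic to i.i.d. noise* if, in addition, $\epsilon_t$ is a fixed measurable function of $(X_{t+s})_s$.

Ghosh, McElroy and Lahiri (2024) prove asymptotic normality of polyspectral mean estimators under summability conditions on the autocumulants of every order. As a second route they put forward the causal form of (1.1), which underlies the physical dependence theory of Wu (2005). One direction between these frameworks is well understood: a representation with geometrically decaying dependence yields summable cumulants (Wu and Shao, 2004).

In the other direction, the results we know of stop at mixing in the ergodic-theoretic sense. Decay of cumulants gives mixing of all orders when the moments determine the law (Leonov, 1964), and ergodicity can fail when they do not (Heinrich, 2018, for point processes). General sufficient conditions for (1.1) have used other structure. They include absolute regularity (Friedman and Ornstein, 1970), sufficiently fast strong mixing (results of Martin and Strittmatter; see Bradley, 2005, Section 2.7), and exponential mixing of a diffeomorphism preserving a smooth measure (Dolgopyat, Kanigowski and Rodriguez Hertz, 2024). Cumulant bounds supply none of these.

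Our first contribution is a converse. Suppose that the absolute sums of the autocumulants of a time series, weighted exponentially in the lags, are at most $k!A^k$. We show that the series is then isomorphic to i.i.d. noise (Theorem 1). The series may be unbounded, discrete, or not strongly mixing. The representation is two-sided, and in general it cannot be made causal. If the weight is dropped, the same growth bound still excludes every nontrivial component of zero entropy (Theorem 2).

Our second contribution is that neither the weight nor the growth rate can be relaxed. With any subexponential weight, a finite-valued series can fail to be a Bernoulli shift (Theorem 3). With $k!a_k^k$ in place of $k!A^k$, where $a_k\to\infty$ arbitrarily slowly, a fair binary series can be perfectly predictable (Theorem 4). In both examples every polyspectrum is a trigonometric polynomial. They therefore meet the cumulant assumptions of Ghosh, McElroy and Lahiri (2024), although no theory based on (1.1) applies to them.

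We prove all four theorems on $\mathbb Z^d$, where the critical weight at distance $r$ is $\exp(cr^d)$. In particular, exponential decay is insufficient for spatial data.

Section 2 gives the assumption, background and examples. Section 3 states the positive results, and Section 4 shows that they are sharp. All proofs are in Section 5.

## 2. Background and examples

Write $|t|$ for the maximum norm and $Q_n=\{0,\dots,n-1\}^d$. Let $\omega\ge0$ be a nondecreasing function on the positive integers. For a finite set $S\subset\mathbb Z^d$, let $\tau_\omega(S)$ be the minimum of $\sum_e\omega(|e|)$ over all trees with vertex set $S$, where $|e|$ is the length of the edge $e$. Define
$$C_k(\omega)=\sum_{\underline h}e^{\tau_\omega(\{0,h_1,\dots,h_k\})}\,|\gamma(\underline h)| .$$
This is a weighted sum of the absolute Fourier coefficients of $f_k$.

**Assumption G[$\omega$]:** There is a finite $A$ such that $C_k(\omega)\le k!A^k$ for all $k\ge1$.

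Assumption G[0] is the classical condition of Brillinger (2001, Assumption 2.6.3). For $d=1$ and $\omega(r)=cr$, the weight is $e^{cD}$, where $D$ is the diameter of $\{0,h_1,\dots,h_k\}$. For general $d$, G[$cr$] is exponential tree decay, of the kind known in statistical mechanics as strong clustering (Duneau, Iagolnitzer and Souillard, 1973).

Let $Y$ be a finite-valued stationary process. We write $P_n$ for the law of $Y_{Q_n}=(Y_t)_{t\in Q_n}$ and $H_n$ for its Shannon entropy. The entropy rate is $h=\lim H_n/n^d=\inf H_n/n^d$. For two laws on words indexed by $Q_n$, let $\bar d_n$ be the least expected fraction of disagreeing sites over all couplings. For two stationary processes, $\bar d=\limsup_n\bar d_n$.

A *factor* of $X$ is a process $Y_t=F((X_{t+s})_s)$ with $F$ measurable. The process $X$ has *completely positive entropy* if every nonconstant finite-valued factor has positive entropy rate. For $d=1$ this is Kolmogorov's property.

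We use three classical facts. The first two are due to Ornstein (1970, 1974) for $d=1$; see Ornstein and Weiss (1987) for general $d$. The third is due to Rokhlin and Sinai (1961).

- **(F1)** A finite-valued stationary process that is a $\bar d$-limit of finite-valued Bernoulli shifts is isomorphic to i.i.d. noise.
- **(F2)** Suppose that finite-valued factors of $X$, each isomorphic to i.i.d. noise, generate $\sigma$-fields that increase to $\sigma(X)$. Then $X$ is isomorphic to i.i.d. noise, possibly of infinite entropy.
- **(F3)** Let $d=1$, and let $X$ be countably valued with $H(X_0)<\infty$. If $X$ has completely positive entropy, then its remote past $\bigcap_n\sigma(X_t:t\le-n)$ is trivial.

**Example 1:** Let $X_t=\sum_j\psi_j\epsilon_{t-j}$, where $Ee^{u|\epsilon_0|}<\infty$ for some $u>0$, and let $\omega(r)=cr^d$. Joining points $j_0,\dots,j_k$ in order of increasing norm costs at most $c2^d\sum_i|j_i|^d$. Hence
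$$C_k(\omega)\le|\kappa_{k+1}(\epsilon_0)|\Big(\sum_j|\psi_j|e^{c2^d|j|^d}\Big)^{k+1},$$
where $\kappa_{k+1}$ is the cumulant of order $k+1$. So G[$cr^d$] holds when the last sum is finite. For $d=1$ and small $c$, this covers causal and noncausal ARMA series with such innovations.

**Example 2:** A bounded, finitely dependent process satisfies G[$cr^d$] for every $c$. After scaling to $|X_t|\le1$, this follows from Lemma 3 below, with the sites as the only nodes and $c_S(z)=E\prod_{t\in S}(e^{z_tX_t}-1)$.

**Example 3:** Let $d=1$ and $X_t=\sum_{j\ge0}3^{-j}\epsilon_{t+j}$, where the $\epsilon_t$ are fair signs. This is a version of a classical example (Bradley, 2005, Section 2.5). It satisfies G[$cr$] for small $c$. Since $X_t$ determines all $\epsilon_s$ with $s\ge t$, the remote past determines the whole series. By the zero-one law the series has no causal representation $a(\dots,\epsilon_{t-1},\epsilon_t)$ in any i.i.d. noise. It is also not strongly mixing.

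## 3. Representation Results

### 3.1. Bernoulli shift representation

Cumulant bounds give near independence of long blocks only when the gaps between them are a large multiple of the block length. Classical criteria, such as almost block independence (Shields, 1979), require the gaps to be a negligible fraction of the index set. Our first result shows that control on any fixed positive fraction is enough.

Given integers $K\ge2$ and $\ell\ge1$, call the sets $K\ell j+Q_\ell$, $j\in\mathbb Z^d$, the *sparse blocks*.

**Proposition 1.** *Let $Y$ be a finite-valued stationary process, and fix $K\ge2$. Suppose that there are numbers $\Delta_\ell\to0$ such that, whenever $U$ is the union of $M$ sparse blocks of side $\ell$,*
$$MH_\ell-H(Y_U)\le M\Delta_\ell .\tag{3.1}$$
*Then $Y$ is a $\bar d$-limit of finite-valued Bernoulli shifts.*

The proof measures how far the law of a long block can be moved by conditioning on a small amount of information per site. This quantity is modelled on Thouvenot's notion of extremality (see Thouvenot, 2002). We show that it is at most $1-K^{-d}$ times itself. The argument was suggested by the cleaning lemma for stabilizer codes of Bravyi and Terhal (2009).

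To apply Proposition 1 to a real process we discretize it smoothly. By a trigonometric polynomial on $\mathbb R$ we mean a finite linear combination of functions $e^{\iota ux}$ with $u$ real.

**Proposition 2.** *Suppose that G[$cr^d$] holds for some $c>0$. Let $p_y$, with $y$ in a finite set, be trigonometric polynomials that are bounded below by a positive constant and sum to one. Given $X$, let the $Y_t$ be independent with $P(Y_t=y\mid X)=p_y(X_t)$. Then $Y$ satisfies (3.1) for some $K$, with $\Delta_\ell=2\exp(-\ell^d)$.*

A finer discretization requires a larger $K$, which Proposition 1 allows. This gives the main theorem.

**Theorem 1.** *Let $\{X_t\}_{t\in\mathbb Z^d}$ be a strictly stationary real process satisfying G[$cr^d$] for some $c>0$. Then $\{X_t\}$ is isomorphic to i.i.d. noise. In particular, it has the representation (1.1).*

Example 3 shows that the function $a$ must be allowed to be two-sided. The theorem asserts that $a$ exists, and gives no rate for its physical dependence coefficients.

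### 3.2. Nondeterminism

The next result requires no rate of decay in the lags.

**Theorem 2.** *A strictly stationary real process on $\mathbb Z^d$ satisfying G[0] has completely positive entropy.*

**Corollary 1.** *Let $d=1$, and let $\{X_t\}$ be strictly stationary, satisfy G[0], and be finite-valued or integer-valued. Then its remote past is trivial, and $E[X_n\mid X_t,\,t\le0]\to EX_0$ in mean square. Unless the series is constant, its best nonlinear one-step predictor has positive mean squared error.*

By Example 3, the corollary fails for general real-valued series.

## 4. Sharpness of the Conditions

We first keep the growth rate $k!A^k$ and weaken the weight.

**Theorem 3.** *Let $d\ge1$ and $k_*\ge1$, and suppose that $\omega(r)/r^d\to0$. There is a finite-valued strictly stationary process on $\mathbb Z^d$ such that:*

1. *G[$\omega$] holds;*
2. *every polyspectrum is a trigonometric polynomial, and $f_1,\dots,f_{k_*}$ are constant;*
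3. *the process is not a Bernoulli shift.*

By Theorem 2 this process has completely positive entropy. The first non-Bernoulli process with that property is due to Ornstein (1973), and we borrow his use of nested blocks that are far apart in Hamming distance. To hide the blocks from the cumulants, each block passes its symbol to its sub-blocks by secret sharing (Shamir, 1979). Koehler and Mossel (2022) used related broadcast processes on trees to defeat low-degree polynomials.

Next we keep the weight and allow faster growth.

**Theorem 4.** *Let $d\ge1$ and $k_*\ge1$, and let $a_k\to\infty$. There is a strictly stationary process on $\mathbb Z^d$ with values $\pm1$ and mean zero such that:*

1. *for every $c>0$, $C_k(cr^d)\le k!a_k^k$ for all sufficiently large $k$;*
2. *every polyspectrum is a trigonometric polynomial, and $f_1,\dots,f_{k_*}$ are those of independent fair signs;*
3. *the entropy rate is zero.*

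*In particular the process is not a Bernoulli shift. For $d=1$, $X_0$ is almost surely a function of $X_{-1},X_{-2},\dots$*

Flaminio (1993) constructed mixing $k$-wise independent processes of zero entropy for each fixed $k$. Theorem 4 controls all orders together, arbitrarily close to the threshold of Theorem 2.

For power weights, Theorems 1 and 3 give an exact criterion.

**Corollary 2.** *Let $c>0$ and $\beta\ge0$. Every strictly stationary real process on $\mathbb Z^d$ satisfying G[$cr^\beta$] is a Bernoulli shift if and only if $\beta\ge d$.*

## 5. Proofs

### 5.1. Preliminaries

In Sections 5.3 to 5.5 we assume, without loss of generality, that $EX_0=0$ and $A\ge1$. Put $\rho=1/(2A)$ and $\langle z,X\rangle=\sum_tz_tX_t$. Let $z$ be a complex vector supported in a finite set $U$, with $\max_t|z_t|\le\rho$. Stationarity and G[$\omega$] give
$$\sum_{k\ge1}\frac1{(k+1)!}\sum_{t_0,\dots,t_k}e^{\tau_\omega(\{t_0,\dots,t_k\})}\big|\mathrm{Cum}(X_{t_0},\dots,X_{t_k})\,z_{t_0}\cdots z_{t_k}\big|\le|U|.\tag{5.1}$$
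Moreover,
$$Ee^{\langle z,X\rangle}=\exp\Big\{\sum_{k\ge1}\frac1{(k+1)!}\sum_{t_0,\dots,t_k}\mathrm{Cum}(X_{t_0},\dots,X_{t_k})\,z_{t_0}\cdots z_{t_k}\Big\}.\tag{5.2}$$
Indeed, the cumulant series converges absolutely for $\max_t|z_t|<2\rho$. So does its formal exponential, which is the moment series. The even moments then show that the exponential moments are finite, and (5.2) follows.

We will repeatedly use the following random packing, which we call a *skeleton*.

**Lemma 1.** *For each $\alpha>0$ there are powers of two $\mu$ and $J$ with the following property. For every $N\ge1$ there is a stationary random set of "anchors" $a\in\mathbb Z^d$ such that:*

- *the blocks $a+Q_N$ are disjoint;*
- *a given site is left uncovered with probability at most $\alpha$;*
- *whether $a$ is an anchor is a fixed function of i.i.d. Bernoulli marks within distance $JN$ of $a$, each with success probability $\mu/(JN)^d$.*

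*Proof.* Each marked site $u$ carries a large cube $u+Q_{JN}$, tiled by $J^d$ blocks. Keep such a block unless it meets the large cube of a lexicographically earlier mark. The kept blocks are disjoint, and the rule has the stated range.

A site $t$ lies in no large cube with probability at most $e^{-\mu}$. Some large cube comes within distance $N$ of $t$ without containing it with probability at most $\mu\{(1+2/J)^d-1\}$. If neither event occurs, the earliest large cube containing $t$ keeps its block containing $t$. Choose $\mu$ large, and then $J\ge\mu$ large. ∎

### 5.2. Proof of Proposition 1

Let $\mathcal A$ be the alphabet, and put $e_n=H_n/n^d-h$, so that $0\le e_n\to0$. Call a random probability measure $\nu$ on $\mathcal A^{Q_n}$ *$\eta$-admissible* if
$$E\nu=P_n\qquad\text{and}\qquad H_n-EH(\nu)\le\eta n^d .$$
If a word is drawn from $\nu$, then $H_n-EH(\nu)$ is the mutual information between $\nu$ and the word. The same bound therefore holds for the information between $\nu$ and any subword.

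Let $D_n(\eta)$ be the supremum of $E\bar d_n(\nu,\nu')$ over all jointly distributed pairs of $\eta$-admissible measures. Set
$$\delta=\inf_{\eta>0}\limsup_{n\to\infty}D_n(\eta).$$
Since $D_n$ is nondecreasing in $\eta$,
$$\limsup_{n\to\infty}D_n(\eta_n)\le\delta\quad\text{whenever }\eta_n\to0.\tag{5.3}$$

*Step 1: $\delta=0$.* Fix $\ell$ and put $\eta=\ell^{-1}(2K\ell)^{-d}$. For $n\ge K\ell$ let $m=\lfloor n/(K\ell)\rfloor$, $n'=mK\ell$ and $M=m^d$. Then $\eta n^d\le M/\ell$. The cube $Q_{n'}$ is tiled by $MK^d$ blocks of side $\ell$. Exactly $M$ of them are sparse, and we denote their union by $U$.

Let $(\nu,\nu')$ be an $\eta$-admissible pair. Given this pair, we couple words $Y\sim\nu$ and $Y'\sim\nu'$, starting with the sparse blocks. Writing $\mathrm{KL}$ for relative entropy and using (3.1),
$$E\,\mathrm{KL}(\nu_U\,\|\,P_\ell^{\otimes M})=MH_\ell-EH(\nu_U)\le M(\Delta_\ell+1/\ell).$$
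Marton's (1986) inequality states that any law on $M$ letters can be coupled to a product law so that the expected fraction of differing letters is at most $\sqrt{\mathrm{KL}/(2M)}$. Apply it to $\nu_U$ and $\nu'_U$, with whole blocks as letters. By the triangle inequality and Jensen's inequality, $Y_U$ and $Y'_U$ can be coupled to disagree on an expected fraction at most $\sqrt{2(\Delta_\ell+1/\ell)}$ of $U$.

Now list the other $M'=M(K^d-1)$ blocks in a fixed order. Let $\nu_j$ be the conditional law under $\nu$ of the $j$th block, given the values of $Y$ on $U$ and on the earlier blocks. Define $\nu_j'$ in the same way from $\nu'$ and $Y'$. Draw the $j$th blocks of $Y$ and $Y'$ from an optimal coupling of $\nu_j$ and $\nu'_j$. Finally, complete each word on $Q_n\setminus Q_{n'}$ from its own conditional law. This gives a coupling of $\nu$ and $\nu'$.

By stationarity $E\nu_j=P_\ell$. By the chain rule for entropy,
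$$\sum_jEH(\nu_j)=EH(\nu_{Q_{n'}})-EH(\nu_U)\ge MK^d\ell^dh-M/\ell-MH_\ell .$$
Since $H_\ell=\ell^d(h+e_\ell)$, it follows that
$$H_\ell-\frac1{M'}\sum_jEH(\nu_j)\le\frac{K^d\ell^de_\ell+1/\ell}{K^d-1}\le(2e_\ell+1/\ell)\,\ell^d .$$
The same holds for the $\nu_j'$. So if $I$ is an independent uniform index, $(\nu_I,\nu_I')$ is a $(2e_\ell+1/\ell)$-admissible pair on $\mathcal A^{Q_\ell}$. The expected fraction of disagreements on the $M'$ blocks is therefore at most $D_\ell(2e_\ell+1/\ell)$.

As $n\to\infty$ the set $Q_n\setminus Q_{n'}$ is negligible, so
$$\delta\le K^{-d}\sqrt{2(\Delta_\ell+1/\ell)}+(1-K^{-d})\,D_\ell(2e_\ell+1/\ell).$$
Letting $\ell\to\infty$ and using (5.3) gives $\delta\le(1-K^{-d})\delta$. Hence $\delta=0$.

*Step 2: approximation.* Take a skeleton independent of $Y$, with parameters $\alpha\le1/4$ and $N$. Fill its blocks with independent samples from $P_N$, and fill the uncovered sites with a fixed letter. The resulting process $Y'$ is a Bernoulli shift.

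Condition on the skeleton, and let $M$ now be the number of its blocks inside $Q_n$. By the ergodic theorem, $MN^d\ge(1-2\alpha)n^d$ with probability tending to one. Work on this event. Let $\nu_j$ be the conditional law of $Y$ on the $j$th block given its values on the earlier blocks. Couple $Y$ and $Y'$ block by block, using optimal couplings of $\nu_j$ and $P_N$. The chain rule gives
$$\sum_jEH(\nu_j)\ge n^dh-2\alpha n^d\log|\mathcal A| .$$
Thus $\nu_I$, for a uniform index $I$, is $(e_N+4\alpha\log|\mathcal A|)$-admissible. So is the constant measure $P_N$. Consequently
$$\bar d(Y,Y')\le2\alpha+D_N(e_N+4\alpha\log|\mathcal A|).$$
Let $N\to\infty$ and then $\alpha\to0$. The right side tends to zero by Step 1. ∎

### 5.3. Proof of Proposition 2

Choose $\Lambda\ge1$ so that, for every $y$, the frequencies of $p_y$ lie in $[-\Lambda,\Lambda]$, its absolute coefficients sum to at most $\Lambda$, and $p_y\ge1/\Lambda$. Put
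$$V=\ell^d,\qquad \lambda=\exp\{c(K-1)^dV/2\},\qquad r_0=\rho/\Lambda .$$
Let $S$ be a nonempty finite set of sparse blocks. For each $j\in S$, let $u_j$ be a vector supported in block $j$ with entries in $[-\Lambda,\Lambda]$. Define
$$\Phi(z)=E\prod_{j\in S}\Big(e^{z\langle u_j,X\rangle}-Ee^{z\langle u_j,X\rangle}\Big),\qquad |\mathrm{Re}\,z|<r_0 .$$
We need to bound $\Phi(\iota)$. The cumulant series need not converge at that point, so we bound $\Phi$ near zero and continue analytically.

The function $\Phi$ is holomorphic in the strip. Expand the product, take absolute values, and apply (5.1) and (5.2) at $\mathrm{Re}\,z$. This gives
$$|\Phi(z)|\le(2e^V)^{|S|},\qquad|\mathrm{Re}\,z|<r_0.\tag{5.4}$$

Now fix $|z|<r_0$, and consider the series in (5.2) for the vector $z\sum_ju_j$. For $\varnothing\ne B\subset S$, let $W_B$ be the sum of the terms whose sites meet exactly the blocks in $B$. If $|B|\ge2$, any tree on these sites has at least $|B|/2$ edges joining different blocks. Each such edge has length at least $(K-1)\ell$. Hence (5.1) gives
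$$\sum_{j\in S}|W_{\{j\}}|+\sum_{|B|\ge2}\lambda^{|B|}|W_B|\le V|S| .$$
Define the entire function
$$g(s)=\sum_{T\subset S}(-1)^{|S\setminus T|}\exp\Big\{\sum_{j\in S}W_{\{j\}}+\sum_{B\subset T,\ |B|\ge2}s^{|B|}W_B\Big\}.$$
Then $g(1)=\Phi(z)$, and $|g(s)|\le(2e^V)^{|S|}$ for $|s|\le\lambda$.

Expand the exponential of the second sum. A product $s^{|B_1|}W_{B_1}\cdots s^{|B_i|}W_{B_i}$ survives the alternating sum over $T$ only if $B_1\cup\dots\cup B_i=S$. So $g$ vanishes to order at least $|S|$ at zero. Schwarz's lemma yields
$$|\Phi(z)|\le(2e^V/\lambda)^{|S|},\qquad|z|<r_0.\tag{5.5}$$

Remove the disc $|z|\le r_0/2$ from the strip. Let $\vartheta>0$ be the harmonic measure of its boundary circle in the remaining domain, seen from $\iota$. This number depends only on $r_0$. The two-constants theorem, applied with (5.4) and (5.5), gives
$$|\Phi(\iota)|\le(2e^V\lambda^{-\vartheta})^{|S|}.\tag{5.6}$$

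Let $U$ be a union of $M$ sparse blocks, and let $y$ be a word on $U$. Let $F_j$ be the product of $p_{y_t}(X_t)$ over block $j$. Then $EF_j\ge\Lambda^{-V}$. Also $F_j$ is a combination of functions $e^{\iota\langle u_j,X\rangle}$ whose absolute coefficients sum to at most $\Lambda^V$. Summing over subsets $S$ of the $M$ blocks and using (5.6),
$$\frac{P(Y_U=y)}{P_\ell^{\otimes M}(y)}=\sum_SE\prod_{j\in S}\frac{F_j-EF_j}{EF_j}\le\big\{1+2(e\Lambda^2)^V\lambda^{-\vartheta}\big\}^M .$$
Choose $K$, independently of $\ell$, so that $\vartheta c(K-1)^d/2\ge1+\log(e\Lambda^2)$. The logarithm of the ratio is then at most $2Me^{-V}$. Its mean under the law of $Y_U$ is $MH_\ell-H(Y_U)$. ∎

### 5.4. Proof of Theorem 1

Take an increasing sequence of finite subsets of $\mathbb R$ whose union is dense and contains no atom of $X_0$. Let $g_n(x)$ label the interval containing $x$ in the partition cut by the $n$th set. The $\sigma$-fields of the factors $\{g_n(X_t)\}$ increase to $\sigma(X)$.

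Fix $n$ and $\eta>0$. Restrict each indicator $1\{g_n=y\}$ to a long interval centred at zero, extend it periodically, and take a Fejér mean of high order. These trigonometric polynomials are nonnegative and sum to one. Inside the interval they converge to the indicators, except at the cut points. Mixing them with a small multiple of the uniform distribution gives functions $p_y$ as in Proposition 2 for which $P(Y_0\ne g_n(X_0))\le\eta$.

By Propositions 1 and 2, $Y$ is a $\bar d$-limit of finite-valued Bernoulli shifts. Since $\eta$ is arbitrary, so is $\{g_n(X_t)\}$. The theorem follows from (F1) and (F2). ∎

### 5.5. Proof of Theorem 2 and Corollary 1

Let $Y$ be a $\{0,1\}$-valued factor with entropy rate zero. It suffices to show that $Y_0$ is constant, because the indicators of the values of a zero-entropy factor also have entropy rate zero.

Let $u$ be a real vector supported in $\{|s|\le L\}$, with $\max_s|u_s|\le\rho$. Let $W_t$ be $\exp(\sum_su_sX_{t+s})$ divided by its mean. Take an integer $R>2L$ and a finite set $S\subset R\mathbb Z^d$. In (5.2), only terms that meet at least two of the translated supports contribute to $\log E\prod_{t\in S}W_t$. Therefore $E\prod_{t\in S}W_t\le e^{\delta_R|S|}$, where
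$$\delta_R=(2L+1)^d\sum_{k\ge1}\frac{\rho^{k+1}}{(k+1)!}\sum_{\max_i|h_i|\ge R-2L}|\gamma(\underline h)| .$$
By G[0] and dominated convergence, $\delta_R\to0$ as $R\to\infty$.

Let $S=\{Rt:t\in Q_n\}$, $\eta>0$ and $y\in\{0,1\}^S$. Expanding the product gives
$$E\prod_{t\in S}(1+\eta y_tW_t)\le(1+\eta e^{\delta_R})^{\sum_ty_t}.$$
Apply Jensen's inequality under the conditional law given $Y_S=y$:
$$E\Big[\sum_{t\in S}y_t\log(1+\eta W_t)\,\Big|\,Y_S=y\Big]\le\log\frac1{P(Y_S=y)}+\log(1+\eta e^{\delta_R})\sum_{t\in S}y_t .$$
Average over $y$ and divide by $n^d$. Since $H(Y_S)\le H_{Rn}=o(n^d)$, we obtain
$$E[Y_0\log(1+\eta W_0)]\le EY_0\cdot\log(1+\eta e^{\delta_R}).$$
Let $R\to\infty$, divide by $\eta$, and let $\eta\to0$. This gives $E[Y_0W_0]\le EY_0$. The same inequality holds for $1-Y$, and $EW_0=1$, so it is an equality.

Suppose that $P(Y_0=1)>0$. We have shown that conditioning on $Y_0=1$ leaves every finite-dimensional Laplace transform of $X$ unchanged near the origin. It therefore leaves the law of $X$ unchanged. As $Y_0$ is a function of $X$, we get $P(Y_0=1)=1$. This proves Theorem 2.

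For Corollary 1, a finite-valued variable, or an integer-valued variable with finite variance, has finite entropy. So (F3) shows that the remote past is trivial. The convergence of the predictors follows from stationarity and the reversed martingale theorem. If the one-step error were zero, $X_0$ would be measurable with respect to the remote past, and hence constant. ∎

### 5.6. Two lemmas for the constructions

The first lemma is a standard random coding argument. Here $\mathbb F_q$ is the field with $q$ elements.

**Lemma 2.** *Let $\alpha\in(0,1)$, and let $q$ be a power of two. There is $\theta\in(0,1)$ such that, for all large $m$, there is an affine map*
$$w(s,x)=G_0+G_1s+G_2x\in\mathbb F_q^{Q_m},\qquad s\in\mathbb F_q^2,\quad x\in\mathbb F_q^{\lceil\alpha m^d/8\rceil},$$
*with the following properties.*

*(a) Any set of at most $\theta m^d$ rows of $G_2$ is linearly independent.*

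*(b) Suppose also that $q^\alpha\ge16$. For all $s\ne s'$, all $x,x'$ and all $u\in\mathbb Z^d$, there are at most $\alpha m^d$ indices $p$ with $p,p+u\in Q_m$ and $w(s,x)_p=w(s',x')_{p+u}$.*

*Proof.* Put $M=m^d$, and choose all entries of $G_0,G_1,G_2$ independently and uniformly. A union bound over linear relations shows that (a) fails with probability at most $\sum_{i\le\theta M}\binom Mi q^{i-\alpha M/8}$. This tends to zero if $\theta$ is small.

For (b), fix $s\ne s'$, $x$, $x'$ and $u$. The differences $w(s,x)_p-w(s',x')_{p+u}$ are independent and uniform. For $u\ne0$ this follows from the randomness of $G_0$, because the pairs $\{p,p+u\}$ form disjoint paths. For $u=0$ it follows from the randomness of $G_1$. So more than $\alpha M$ differences vanish with probability at most $2^Mq^{-\alpha M}$. There are at most $2^dMq^{6+\alpha M/4}$ relevant choices of $(s,s',x,x',u)$. The failure probability is thus at most $2^dMq^6\,4^{-M}$, which tends to zero. ∎

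By (a), if $x$ is uniform, then any $\theta m^d$ or fewer coordinates of $w(s,x)$ are independent and uniform, whatever $s$ is.

The second lemma turns an expansion of the moment generating function into cumulant bounds. Fix a constant $c_d\ge1$ such that every finite subset of a ball of radius $2L$ has a spanning tree with $\sum_e|e|^d\le c_dL^d$. To obtain such a tree, join the points in the order of a space-filling curve that is Hölder continuous with exponent $1/d$ (see Steele, 1997).

A *node* is a pair $(j,a)$, with level $j\in\{0,\dots,n\}$ and position $a\in\mathbb Z^d$. Nodes of level zero are identified with sites, and $S(\Gamma)$ is the set of sites in a set of nodes $\Gamma$. We are given numbers $1\le L_0\le L_1\le\cdots$ and a symmetric, reflexive adjacency relation $\sim$. Adjacent nodes have levels differing by at most one, and positions within $L_j$, where $j$ is the larger level.

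A node $v$ of level $j$ has a size $b(v)=b_j>0$, and $b(\Gamma)=\sum_{v\in\Gamma}b(v)$. For a power series, $\|\cdot\|_\rho$ is the sum of its absolute coefficients, each multiplied by $\rho$ to the degree of its monomial.

**Lemma 3.** *Let $X$ be bounded and stationary. Suppose that $Ee^{\langle z,X\rangle}=\sum_\Gamma c_\Gamma(z)$ for all finitely supported $z$, where the sum is over finite sets of nodes. Here $c_\varnothing=1$, each $c_\Gamma$ is the product of the terms for its connected components, and every monomial of $c_\Gamma$ involves exactly the variables $z_t$, $t\in S(\Gamma)$. Suppose that there are positive constants $Q,\kappa,B$ and numbers $\eta_j\ge0$, $0\le R_0\le R_1\le\cdots$ such that:*

*(i) if $c_\Gamma\not\equiv0$, then $\|c_\Gamma\|_\rho\le\{Q(e^\rho-1)\}^{|S(\Gamma)|}$ for all $\rho>0$, $b(\Gamma)\le\kappa|S(\Gamma)|$, and each level $j$ node of $\Gamma$ lies within $L_j$ of $S(\Gamma)$;*

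*(ii) $\sum_{v'\sim v}e^{-Bb(v')}\le b(v)$ for every node $v$;*

*(iii) for each $j$, $\omega(r)\le\eta_jr^d+R_j$ for all $r$, and $c_d\eta_jL_j^d+R_{j+1}\le b_j$.*

*Then G[$\omega$] holds with a constant $A$ that depends only on $Q,\kappa,B$.*

*Proof.* Call a nonempty connected $\Gamma$ with $c_\Gamma\not\equiv0$ a *polymer*. We first show that every connected finite union $\Gamma$ of polymers satisfies
$$\tau_\omega(S(\Gamma))\le b(\Gamma).\tag{5.7}$$
Represent each level $j$ node by a site of $\Gamma$ within $L_j$, with sites representing themselves. Take a spanning tree of $(\Gamma,\sim)$, and assign each edge to an endpoint of the larger level.

Suppose that $i$ edges are assigned to a node $v$ of level $j$. The representatives of their endpoints lie within $2L_j$ of $v$. They can therefore be joined by at most $i$ edges, at a cost of at most $c_d\eta_jL_j^d+iR_j$. Doing this for all $v$ connects $S(\Gamma)$. Root the spanning tree of $\Gamma$, and charge the term $R_j$ of each edge to its endpoint farther from the root. Each node is charged at most once, and a node of level $j$ is charged at most $R_{j+1}$. Now (iii) gives (5.7).

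Next put $x(v)=e^{-(B+1)b(v)}$. Let $T_i(v)$ be the sum of $\prod x$ over the trees in the adjacency graph that are rooted at $v$ and have depth at most $i$. Then $T_{i+1}(v)\le x(v)\prod_{v'\sim v}(1+T_i(v'))$. By (ii) and induction, $T_i(v)\le e^{-Bb(v)}$. Hence
$$\sum_{\Gamma\ni v,\ \Gamma\text{ connected}}e^{-(B+1)b(\Gamma)}\le e^{-Bb(v)}.\tag{5.8}$$

Choose $\rho\le1$ with $Q(e^\rho-1)\le e^{-(B+3)\kappa}$. For a polymer put $u(\Gamma)=\|c_\Gamma\|_\rho\,e^{b(\Gamma)}$. By (i), $u(\Gamma)e^{b(\Gamma)}\le e^{-(B+1)b(\Gamma)}$. Call two polymers incompatible if they contain adjacent nodes. By (5.8) and (ii),
$$\sum_{\Gamma'\text{ incompatible with }\Gamma}u(\Gamma')e^{b(\Gamma')}\le b(\Gamma).$$

This is the convergence condition of Kotecký and Preiss (1986). We use their theorem in the form given by Friedli and Velenik (2017, Theorem 5.4). For $z$ supported in a finite set there are finitely many polymers, and the theorem gives
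$$\log Ee^{\langle z,X\rangle}=\sum_{i\ge1}\sum_{\Gamma_1,\dots,\Gamma_i}\varphi_i(\Gamma_1,\dots,\Gamma_i)\prod_{l\le i}c_{\Gamma_l}(z),\qquad\max_t|z_t|\le\rho.$$
The symmetric Ursell coefficients $\varphi_i$ vanish unless $\bigcup_l\Gamma_l$ is connected. For each $\Gamma_1$ they satisfy
$$\sum_{i\ge1}i\sum_{\Gamma_2,\dots,\Gamma_i}|\varphi_i(\Gamma_1,\dots,\Gamma_i)|\prod_{l=2}^iu(\Gamma_l)\le e^{b(\Gamma_1)}.$$

Sum the absolute coefficients of the monomials that contain $z_0$, weighting each by $\rho$ to its degree and by $e^{\tau_\omega}$ of its set of sites. By (5.7) and (5.8), the result is at most $\sum_{\Gamma_1\ni0}u(\Gamma_1)e^{b(\Gamma_1)}\le1$. This bound does not depend on the support of $z$. Therefore $C_k(\omega)\rho^{k+1}/(k+1)!\le1$, and we may take $A=2/\rho^2$. ∎

Both applications start from the following identity. Let $\xi$ range over a finite vector space over $\mathbb F_2$, and let $|F|\le1$. Summing over all the characters $\chi$ of that space, which take values $\pm1$,
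$$e^{zF(\xi)}=1+\sum_\chi\zeta_\chi(z)\chi(\xi),\qquad\zeta_\chi(0)=0,\qquad\|\zeta_\chi\|_\rho\le e^\rho-1.\tag{5.9}$$

### 5.7. Proof of Theorem 3

*Step 1: parameters.* For $j\ge1$ let $\alpha_j=2^{-j}40^{-d}/10$. Choose a power of two $q_0$ with $q_0^{\alpha_1}\ge16$, and let $q_j=q_{j-1}^2$. Then $q_{j-1}^{\alpha_j}\ge16$ for all $j$. Identify $\mathbb F_{q_j}$ additively with $\mathbb F_{q_{j-1}}^2$.

Take $J_j$ from Lemma 1 with $\alpha=\alpha_j$, and $\theta_j$ from Lemma 2 with $(\alpha,q)=(\alpha_j,q_{j-1})$. Put $\beta_j=2^{-j}\theta_1\cdots\theta_j$. Choose $\eta_0\ge\eta_1\ge\dots>0$ with $c_d\eta_j(2J_j)^d\le\beta_j/2$ for $j\ge1$. The numbers
$$R_j=\sup_{r\ge1}\big(\omega(r)-\eta_jr^d\big)_+$$
are finite because $\omega(r)=o(r^d)$.

Set $N_0=L_0=1$ and $b_0=1+c_d\eta_0+R_1$. For $j\ge1$ set
$$N_j=m_jN_{j-1},\qquad L_j=2J_jN_j,\qquad b_j=\beta_jN_j^d .$$
The even integers $m_j$ are chosen successively, so large that Lemma 2 provides a map $w_j$ and
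$$m_j\ge\frac d{\alpha_j},\quad\theta_jm_j^d\ge k_*+j,\quad L_j\ge L_{j-1},\quad b_j\ge1+2R_{j+1},\quad(3L_j)^de^{-b_j}\le\frac{\beta_{j+1}}3.\tag{5.10}$$

*Step 2: the process.* For each $j\ge1$ take an independent skeleton with parameters $(\alpha_j,N_j)$, and call its anchors $j$-anchors. Every site is a $0$-anchor. A $(j-1)$-anchor $a'$ lying in the block of a $j$-anchor $a$ is a *child* of $a$. Its *address* is $\lfloor(a'-a)/N_{j-1}\rfloor\in Q_{m_j}$, taken coordinatewise. Different children have different addresses, because their blocks are disjoint.

Define $X^{(n)}$ by giving each $j$-anchor a symbol in $\mathbb F_{q_j}$, from level $n$ downwards:

- The $n$-anchors get independent uniform symbols.
- A $j$-anchor with symbol $s$ draws a fresh uniform $x$, and gives its child with address $p$ the symbol $w_j(s,x)_p$.
- An anchor without a parent gets a fresh uniform symbol.

Let $X^{(n)}_t$ be the image of the symbol of site $t$ under a fixed injection $\mathbb F_{q_0}\to[-1,1]$.

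Each $X^{(n)}$ is stationary and finitely dependent, and $X^{(0)}$ is i.i.d. Given the skeletons, any $\theta_nm_n^d$ or fewer symbols of level $n-1$ in $X^{(n)}$ are independent and uniform. So $X^{(n)}$ and $X^{(n-1)}$ have the same law on any $k_*+n$ sites. The finite-dimensional laws therefore stabilize and define a stationary process $X$. Each polyspectrum of $X$ equals that of $X^{(n)}$ for all large $n$, and the first $k_*$ equal those of $X^{(0)}$. This proves assertion 2.

*Step 3: the cumulant bound.* It suffices to verify Lemma 3 for $X^{(n)}$ with constants independent of $n$. By (5.9),
$$Ee^{\langle z,X^{(n)}\rangle}=\sum_S\sum_{\chi=(\chi_t)_{t\in S}}\prod_{t\in S}\zeta_{\chi_t}(z_t)\;E\prod_{t\in S}\chi_t(\text{symbol of }t).$$
Given the skeletons, we compute the last expectation one level at a time. Call an anchor *live* if it carries a nontrivial character of its symbol, and *active* if it has a live child.

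If a live anchor has no parent, or has level $n$, the expectation is zero. At an active $j$-anchor, the characters of the children multiply to a nontrivial character of $w_j(s,x)$. Its average over $x$ is either zero, or a sign times a character of $s$, which the anchor then carries. By Lemma 2(a), the average is zero unless there are more than $\theta_jm_j^d$ live children. The final result is $0$ or $\pm1$.

For a set of nodes $\Gamma$ with $S(\Gamma)=S$, let $\sigma(\Gamma,\chi)$ be the result of this computation when the nodes of $\Gamma$ are the only anchors. Set $\sigma(\Gamma,\chi)=0$ if two blocks of $\Gamma$ of the same level overlap, or if some node of positive level is not active.

Suppose that all nodes of $\Gamma$ are true anchors and that $\sigma(\Gamma,\chi)\ne0$. By induction on the level, its nodes of positive level are exactly the active anchors of the true computation, and the two results agree. Conversely, if the true result is nonzero, then $S$ and the active anchors form such a $\Gamma$. So the expansion in Lemma 3 holds with
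$$c_\Gamma(z)=P(\text{all nodes of }\Gamma\text{ are anchors})\sum_\chi\sigma(\Gamma,\chi)\prod_{t\in S(\Gamma)}\zeta_{\chi_t}(z_t).\tag{5.11}$$

Declare two nodes of level $j$ adjacent if they are within $L_j$. Declare a node of level $j-1$ adjacent to a node of level $j$ if it lies in that node's block. Then $\sigma$ factorizes over connected components, since children and overlapping blocks are adjacent. The probability in (5.11) also factorizes, since different components depend on disjoint sets of marks.

Suppose that $c_\Gamma\not\equiv0$, and let $n_j$ count its nodes of level $j$. Then $n_{j-1}\ge\theta_jm_j^dn_j$, so $b_jn_j\le2^{-j}n_0$ for $j\ge1$. Each level $j$ node has a descendant in $S(\Gamma)$ within distance $2N_j\le L_j$. Thus (i) holds with $Q=q_0$ and $\kappa=b_0+1$. Condition (iii) holds by Step 1.

For (ii), choose $B\ge1$ with $3^de^{-Bb_0}\le\beta_1/3$, and consider a node of level $j$. By (5.10), its neighbours of level $j-1$ contribute at most $N_j^d\beta_j/3=b_j/3$. Those of levels $j$ and $j+1$ contribute at most $1/3$ each. The total is at most $b_j$. This proves assertion 1.

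*Step 4: two distant sets of words.* Fix $n\ge1$ and let $W=Q_{N_n/2}$. We realize $X_W$ as $X_W^{(n')}$ for a large $n'\ge n$. Call a site *good* if it has ancestors at levels $1,\dots,n$ and their blocks are nested.

Given the lower skeletons, a $(j-1)$-anchor has no parent with probability at most $\alpha_j$. Its block protrudes from that of its parent with probability at most $d/m_j\le\alpha_j$, because each point is a $j$-anchor with probability at most $N_j^{-d}$. So a site fails to be good with probability at most $40^{-d}/5$. Also, $W$ lies inside a single level $n$ block with probability at least $(1-\alpha_n)2^{-d}$.

Let $\mathcal E$ be the event that $W$ lies in one level $n$ block and at least nine tenths of its sites are good. By Markov's inequality,
$$P(\mathcal E)\ge(1-\alpha_n)2^{-d}-2\cdot40^{-d}\ge2^{-d-1}.$$
Split $\mathbb F_{q_n}$ into two halves. Let $\mathcal W$ and $\mathcal W'$ be the sets of words on $W$ that can occur on $\mathcal E$ when the symbol of the covering block lies in the first and second half, respectively. That symbol is uniform given the skeletons. Hence both sets have probability at least $2^{-d-2}$.

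We claim that a word in $\mathcal W$ and a word in $\mathcal W'$ differ on at least half of $W$. Fix realizations producing the two words. Let $t\in W$ be good in both and have the same symbol in both. Its level $n$ ancestors have different symbols. So for some $j\in\{1,\dots,n\}$, its level $j-1$ ancestors have equal symbols while its level $j$ ancestors $a,a'$ have different symbols. We count such sites for each $j$.

At most $5^d|W|/N_j^d$ level $j$ blocks of the first realization meet $W$. Each meets at most $2^d$ level $j$ blocks of the second. Now fix the pair $a,a'$, and let $p,p'$ be the addresses of the level $j-1$ ancestors of $t$. Then
$$t-a\in N_{j-1}\big(p+[0,2)^d\big),\qquad t-a'\in N_{j-1}\big(p'+[0,2)^d\big),$$
so $p'-p$ takes at most $4^d$ values. For each value, Lemma 2(b) allows at most $\alpha_jm_j^d$ addresses $p$. Each address accounts for at most $N_{j-1}^d$ sites.

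The count for level $j$ is therefore at most $40^d\alpha_j|W|$, and the sum over $j$ is at most $|W|/10$. At most $|W|/5$ sites fail to be good in one of the realizations. The claim follows.

*Step 5: no representation.* Let $\phi$ be the normalized Hamming distance to $\mathcal W$. By Step 4, each of the events $\{\phi(X_W)=0\}$ and $\{\phi(X_W)\ge1/2\}$ has probability at least $2^{-d-2}$. So for every $n$,
$$\inf_{x\in\mathbb R}E|\phi(X_W)-x|\ge2^{-d-3}.\tag{5.12}$$

Suppose that (1.1) held. For any $\eta>0$ there would be a process $X'$ with the same alphabet such that $X_t'$ is a fixed function of the noise within some distance $L$ of $t$, and $P(X_t'\ne X_t)\le\eta$. Changing one noise variable changes $\phi(X'_W)$ by at most $(2L+1)^d/|W|$, and only $O(|W|)$ noise variables matter. By the Efron–Stein inequality, $\mathrm{Var}\,\phi(X'_W)\to0$ as $n\to\infty$. Since $E|\phi(X_W)-\phi(X_W')|\le\eta$, this contradicts (5.12) for small $\eta$. This proves assertion 3. ∎

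### 5.8. Proof of Theorem 4

Call a process *local* if it has the form $Z_t=F((\xi_{t+s})_{|s|\le L})$, where $F$ takes values $\pm1$ and the $\xi_t$ are i.i.d. uniform on $\mathbb F_q$, with $q$ a power of two.

**Lemma 4.** *Let $Z$ be local, $c\ge1$ and $\eta>0$. There is a constant $A$ with the following property. For every $k$ there is a local process $Z'$ that has the same law as $Z$ on any $k+1$ sites, has entropy rate at most $\eta$, and satisfies G[$cr^d$] with constant $A$.*

The point of the lemma is that $A$ does not depend on $k$.

*Proof.* Choose $\alpha\in(0,1)$ with $2\alpha\log q\le\eta/2$, and take $J$ and $\theta$ from Lemmas 1 and 2. Put $L_0=2L+1$. Let $N\ge L_0$ be a large power of two with $\theta N^d\ge(k+1)L_0^d$.

Take a skeleton with parameters $(\alpha,N)$. Fill each block with an independent word $G_2x$, where $G_2$ comes from Lemma 2 with $m=N$ and $x$ is uniform. Fill the uncovered sites with fresh uniform symbols. Call the result $\xi'$, and put $Z_t'=F((\xi'_{t+s})_{|s|\le L})$.

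The marks have a dyadic success probability, so $Z'$ is local. Any $\theta N^d$ or fewer coordinates of $\xi'$ are independent and uniform, which gives the claim about laws. The process $\xi'$ is determined by the marks, one vector $x$ per block, and the uncovered symbols. For large $N$, its entropy rate is therefore at most $2\alpha\log q$ plus the entropy of one mark. The latter tends to zero as $N\to\infty$. So $\xi'$ and its factor $Z'$ have entropy rate at most $\eta$ for large $N$.

We apply Lemma 3 with two levels, sites and anchors, and with $L_1=2JN$. Nodes of the same level $j$ are adjacent if they are within $L_j$. A site $t$ and an anchor are adjacent if the window $\{s:|s-t|\le L\}$ meets the anchor's block.

Expand each $e^{z_tZ'_t}$ by (5.9), using the $Q=q^{L_0^d}$ characters of its window. A choice of characters $\chi=(\chi_t)_{t\in S}$ multiplies to a character of $\xi'$ whose support has at most $L_0^d|S|$ points. Given the skeleton, its mean is one if the support is covered by blocks and its restriction to each block is trivial on the words $G_2x$. Otherwise its mean is zero.

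Hence (5.11) holds with the following $\sigma$. We set $\sigma(\Gamma,\chi)=1$ if the blocks of $\Gamma$ are disjoint, they cover the support, each of them meets the support, and each restriction is trivial on the words $G_2x$. Otherwise we set $\sigma(\Gamma,\chi)=0$. As before, $c_\Gamma$ factorizes over connected components.

Take $\eta_j=c$, $R_j=0$ and $b_j=c\,c_dL_j^d$, so that (iii) holds. If $\sigma(\Gamma,\chi)\ne0$, then by Lemma 2(a) every block of $\Gamma$ contains more than $\theta N^d$ points of the support. So (i) holds with
$$\kappa=c\,c_dL_0^d\{1+(2J)^d/\theta\}.$$
A node of level $j$ has at most $(3L_{\max(j,j')})^d$ neighbours of level $j'$, and $b_j\ge L_j^d$. So (ii) holds with $B=2\cdot3^d$. None of $Q,\kappa,B$ depends on $N$ or $k$. ∎

We now construct local processes $X^{(n)}$ and integers $k_*\le k_0<k_1<\cdots$, starting from independent fair signs $X^{(0)}$. For $n\ge1$, $X^{(n)}$ will have entropy rate at most $1/n$. We can then choose $\ell_n$ such that its entropy on $Q_{\ell_n}$ is at most $2\ell_n^d/n$.

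Given $X^{(n)}$, let $A_{n+1}$ be the constant of Lemma 4 for $c=n+1$ and $\eta=1/(n+1)$. Choose $k_n$ so large that $a_k\ge A_{n+1}$ for all $k>k_n$, and also $k_n\ge\ell_n^d$ if $n\ge1$. Let $X^{(n+1)}$ be the process given by Lemma 4 for $k=k_n$.

The finite-dimensional laws stabilize. The limit $X$ is stationary and has the same law as $X^{(n)}$ on any $k_n+1$ sites. This gives mean zero and assertion 2. For $k_n<k\le k_{n+1}$, the order $k$ polyspectrum of $X$ is that of $X^{(n+1)}$. Hence, if $c\le n+1$,
$$C_k(cr^d)\le k!A_{n+1}^k\le k!a_k^k ,$$
which is assertion 1.

Finally, $X$ and $X^{(n)}$ have the same law on $Q_{\ell_n}$. So the entropy rate of $X$ is at most $2/n$ for every $n$, and is zero. By (F1), a nonconstant finite-valued Bernoulli shift has positive entropy rate, so $X$ is not a Bernoulli shift. For $d=1$ the entropy rate equals $H(X_0\mid X_{-1},X_{-2},\dots)$, so $X_0$ is a function of its past. ∎
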